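# Minimax Rates for Causal Derivative Effects at an Unknown Support Boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** When positivity fails, the derivative effect of a continuous treatment can still be estimated at the one-dimensional nonparametric rate if confounding is additive. We determine how far this extends without additivity, for the derivative effect among units that receive a given dose. The support of the treatment and $d$ covariates lies below an unknown $\gamma$-smooth graph, with $\gamma\ge1$. The outcome regression is $\alpha$-smooth, with $\alpha>1$, and the density is bounded below and sufficiently smooth on the support. We find the minimax rate, up to a logarithmic factor, for all such $\alpha,\gamma,d$. It has four regimes, and the support estimation rate appears explicitly in three of them. For a Lipschitz boundary and $\alpha=3$, the usual rate $n^{-2/7}$ is attainable if and only if $d\le11$. The lower bounds hide fine perturbations behind a coarse random displacement of the boundary. The upper bound uses a multiscale second-order correction on the boundary layer, and it yields Wald intervals when the one-dimensional rate strictly dominates.

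## 1 Introduction

This paper determines the cost of an unknown support when a derivative effect is estimated without positivity. Let $Y(t)$ be the potential outcome at dose $t$, let $T$ be the dose received, and let $S$ be a vector of $d$ covariates. Write $\mu(t,s)=\mathbb E(Y\mid T=t,S=s)$. Our target is

$$\theta_C(t)=\mathbb E\left[\partial_t\mu(t,S)\mid T=t\right].\tag{1}$$

Zhang and Chen (2025) use (1) to identify $\theta(t)=\frac{d}{dt}\mathbb E[Y(t)]$ under the additive confounding model $\mu(t,s)=\bar m(t)+\eta(s)$. Their doubly robust estimator discards a neighborhood of the estimated support boundary. Under conditions on the nuisance estimators, its error is of order $h^2+(nh^3)^{-1/2}$, which is $n^{-2/7}$ at the best bandwidth. They point out that this construction links derivative effects to set estimation.

Under additivity, trimming causes no bias, because $\partial_t\mu$ does not depend on $s$. However, (1) keeps a causal meaning when effects are heterogeneous (Altonji and Matzkin, 2005; Zhang et al., 2024), and units near the boundary then matter. Does the one-dimensional rate survive? Does the difficulty of set estimation affect every estimator?

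Let $w_n=n^{-\gamma/(\gamma+d)}$ be the classical rate for estimating a support with a $\gamma$-smooth boundary. In the model of Section 2, we show that the minimax rate is, up to a logarithmic factor, the largest of

$$r_1=n^{-\frac{\alpha-1}{2\alpha+1}},\qquad r_2=\Big(\frac{w_n}{n}\Big)^{\frac{\gamma}{2\gamma+1}},\qquad r_3=\Big(\frac{w_n}{n^2}\Big)^{\frac{\alpha+\gamma-1}{2\alpha+2\gamma+d+2}},\qquad r_4=\Big(\frac{w_n^{d+2}}{n}\Big)^{\frac{\alpha}{2\alpha+d+4}}.\tag{2}$$

### 1.1 Contributions and Outline of the Paper

**1. Lower Bound:** Section 3 shows that no estimator improves on (2), even when the design is uniform on its support. Each of the four terms is the largest for some $(\alpha,\gamma,d)$.

**2. Boundary-Corrected Estimation:** Section 4 constructs an estimator that attains (2) up to a logarithmic factor when the smoothness parameters are known. The logarithm disappears when $r_1$ is strictly the largest term.

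**3. Inference and the Role of Additivity:** In that regime the undersmoothed estimator is asymptotically normal. If the support is known or confounding is additive, the minimax rate is $r_1$ in every dimension. The other three terms therefore arise from an unknown support and effect heterogeneity together.

### 1.2 Other Related Works

Zhang et al. (2024) estimate (1) by averaging local polynomial derivatives and develop the corresponding inference theory. Classical average derivative theory removes boundary terms by requiring the density to vanish at the edge of its support (Powell et al., 1989). Here the density jumps at the edge.

Korostelev and Tsybakov (1993) and Gayraud (1997) estimate the volume of a support by correcting a pilot set with a second sample, and we borrow this idea. Reiß and Selk (2017) and Reiß and Wahl (2019) obtain optimal rates for integrals of a *known* function of an unknown boundary. In (1) the integrand is also unknown, and the integral is over a slice of probability zero. Chen and Gao (2025) treat integrals of an unknown regression function over submanifolds, with a known design support.

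Second-order U-statistics with hyperbolic truncation come from Robins et al. (2008). Lower bounds based on correlated nuisance perturbations appear in Robins et al. (2009) and, for pointwise causal effects, in Kennedy et al. (2024). Their nuisance functions enter the likelihood smoothly, whereas a support boundary does not. To our knowledge, the minimax rate for (1) with an unknown boundary has not been determined before.

### 1.3 Notations

A function belongs to $H^s(L)$ if its derivatives up to order $k=\lceil s\rceil-1$ are bounded by $L$ and those of order $k$ are Hölder continuous with exponent $s-k$ and constant $L$. The unit torus is $\mathbb T$. We write $a\lesssim b$ if $a\le Cb$ for large $n$, where $C$ does not depend on the distribution in the model. We write $a\asymp b$ if also $b\lesssim a$.

## 2 Basic Framework and Identification Without Positivity

We observe i.i.d. copies of $(Y,T,S)$, fix the dose $t=0$, and write $\theta_C=\theta_C(0)$. We use the boundary fragment model of set estimation. Let $S=(V,X)\in\mathbb T^{d-1}\times\mathbb R$, where $V$ is periodic to avoid further edges. Put $Z=(T,V)$ and $U=(T,S)=(Z,X)$, and fix $L\ge2$. The functions below are defined on the whole ambient space.

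**Assumption 1** (Support). The support of $U$ is $\mathcal J=\{(t,v,x):|t|\le1,\ 0\le x\le g(t,v)\}$, where $g\in H^\gamma(L)$, $\gamma\ge1$ and $1/4\le g\le3/4$.

**Assumption 2** (Outcome). We have $\mu\in H^\alpha(L)$ with $\alpha>1$, and $\mathbb E(Y^4\mid U)\le L^4$.

**Assumption 3** (Density). The density of $U$ is $q\mathbf 1_{\mathcal J}$, where $q\in H^\nu(L)$, $q\ge1/L$ and $\nu>\alpha+d(\alpha-1)/3$.

Let $\mathcal P$ be the resulting model, in which $g,\mu,q$ are all unknown. Positivity fails whenever $g$ varies with $t$. Assumption 1 implies the Lipschitz support condition in Assumption 6(i) of Zhang and Chen (2025), for doses in $[-1,1]$. Assumption 3 makes the error of estimating $q$ negligible, which isolates the effect of the support.

With $\mathcal S(0)=\{s:(0,s)\in\mathcal J\}$, we have

$$\theta_C=\frac{\Psi}{p_T(0)},\qquad \Psi=\int_{\mathcal S(0)}\partial_t\mu(0,s)\,q(0,s)\,ds,\qquad p_T(0)=\int_{\mathcal S(0)}q(0,s)\,ds.$$

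Under consistency and ignorability, $\theta_C$ is the derivative of $t\mapsto\mathbb E[Y(t)\mid T=0]$ at zero. It equals $\theta(0)$ under additivity, and also under the extrapolation condition of Zhang et al. (2024).

## 3 Minimax Lower Bound Without Additivity

**Theorem 1** (Lower bound). *Let $d\ge1$, $\alpha>1$ and $\gamma\ge1$. There is $c_0>0$ such that, for all large $n$,*

$$\inf_{\hat\theta}\sup_{\mathrm P\in\mathcal P}\mathrm P\left(|\hat\theta-\theta_C|\ge c_0(r_1+r_2+r_3+r_4)\right)\ge\frac14 .$$

*This remains true if $q$ is constant, $Y\in\{-1,1\}$, and the potential outcomes are required to satisfy $\theta(0)=\theta_C$.*

The proof is in Appendix A. The four terms have different sources.

- **Regression error ($r_1$).** This is the rate of Stone (1980) for a derivative in one dimension.
- **Slice volume ($r_2$).** The boundary has a narrow ridge along $t=0$, which changes who receives that dose.
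- **Correlated ripples ($r_3$).** The boundary oscillates as a cosine and $\mu$ as a sine with the same random phase. The boundary is then uncorrelated with $\mu$ at each point, but correlated with $\partial_t\mu$.
- **Boundary sheet ($r_4$).** The effect lives in a thin sheet along a boundary whose local height and slope are unknown. When $\gamma=1$, we have $r_4=r_3$.

The table lists the exponents $e_k$ in $r_k=n^{-e_k}$, with the dominant one in bold.

| $(\alpha,\gamma,d)$ | $e_1$ | $e_2$ | $e_3$ | $e_4$ |
|---|---|---|---|---|
| $(3,1,5)$ | **0.286** | 0.389 | 0.433 | 0.433 |
| $(8,1,8)$ | 0.412 | **0.370** | 0.603 | 0.603 |
| $(3,2,49)$ | 0.286 | 0.416 | **0.134** | 0.153 |
| $(1.5,2,49)$ | 0.125 | 0.416 | 0.088 | **0.080** |

**Remark 1** (Why $w_n$ appears). Moving a sharp boundary by $a$ costs squared Hellinger distance proportional to $a$. Our priors first displace the boundary at random by about $w_n$, which the data cannot resolve. A further displacement $a\ll w_n$ then costs only $a^2/w_n$.

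## 4 Nonparametric Inference on $\theta_C$ With an Unknown Support

### 4.1 A Boundary-Corrected Estimator

We use three independent subsamples with empirical measures $\mathbb P_n^{(1)},\mathbb P_n^{(2)},\mathbb P_n^{(3)}$. Taking each to have size $n$ changes only constants. Put

$$\ell=(\log n/n)^{1/(\gamma+d)},\qquad w=\ell^\gamma,\qquad \ell_q=(\log n/n)^{1/(2\nu+d+1)}.$$

The constants $C_1,C_2,c_3$ below depend only on the model parameters and are fixed in Appendix B.

• **Pilot Estimators:** These use the first subsample. Partition the range of $Z$ into cubes with sides in $[\ell,2\ell]$. Let $\tilde g$ be any function allowed by Assumption 1 whose graph lies above all sample points and, over each cube, within vertical distance $C_1w$ of one of them. Set $\hat g=\tilde g-C_2w$.

Next take a grid of cubes of side $\asymp\ell_q$. Let $\hat q$ be any function in $H^\nu(L)$ with $\hat q\ge1/L$ such that

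$$\Big|\mathbb P_n^{(1)}(B)-\int_B\hat q\Big|\le C_1|B|\ell_q^\nu$$

for every grid cube $B\subset\{|t|\le1,\ 0\le x\le\hat g(z)\}$. Both pilots are selected measurably. If no admissible function exists, we use a fixed member of the class.

• **Kernels:** Fix an integer $k\ge\max(\alpha,\gamma)$. Take smooth, compactly supported kernels with integral one and vanishing moments of orders $1,\dots,k$:

- $K_1$ on $\mathbb R$, supported in $[-1,1]$;
- $K_2$ on $\mathbb R^{d+1}$, supported in $\{|z|\le1,\ x\le-1-\sqrt dL\}$;
- $K_3$ on $\mathbb R^d$, supported in $\{|z|\le c_3\}$.

The kernel $K_2$ looks only downward, so it stays under the boundary without our knowing $g$. Write $K_{2,h}=h^{-d-1}K_2(\cdot/h)$.

• **Core and Interior Terms:** Let $\rho:\mathbb R\to[0,1]$ be smooth, with $\rho(x)=0$ for $x\le1/8$ and $\rho(x)=1$ for $x\ge1/4$. Put $Y^*=Y\hat q(0,S)/\hat q(T,S)$. For a bandwidth $h\le1/4$, define

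$$\hat\beta_h(s)=-\mathbb P_n^{(2)}\left[\rho(X)Y^*\,(\partial_tK_{2,h})\big(U-(0,s)\big)\right],$$

$$\hat\Psi_{\rm core}=-\mathbb P_n^{(2)}\left[\{1-\rho(X)\}Y^*h^{-2}K_1'(T/h)\right],\qquad \hat\Psi_{\rm int}=\int_{0\le x\le\hat g(0,v)}\hat\beta_h(s)\,ds .$$

• **Boundary-Layer Correction:** Let $\varepsilon$ be the largest of $r_1\sqrt w$ and the three quantities $r_2,r_3,r_4$ computed with $w$ in place of $w_n$. Let $h_j=2^{-j}/4$, and keep the levels $j\ge0$ with $h_j^{\alpha-1}\ge\varepsilon/w$. For these levels put

$$a_j=\varepsilon h_j^{1-\alpha},\qquad b_j=\min\Big\{a_j^{1/\gamma},\ \frac{\ell}{w}\max(a_j,\varepsilon^{1/\alpha})\Big\},\qquad \hat D_j=\hat\beta_{h_j}-\hat\beta_{h_{j-1}},$$

where $\hat\beta_{h_{-1}}=0$. Let $R(z,x)=x-\hat g(z)$ be the height above the pilot boundary. For $u=(z,x')$ and $s=(v,x)$, define

$$M_j(u,s)=\frac{\mathbf 1\{R(u)>0\}}{a_jb_j^d}\,K_3\Big(\frac{z-(0,v)}{b_j}\Big)\,\mathbf 1\{a_j\le R(u)-R(0,s)\le2a_j\},$$

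$$\hat\Psi_{\rm lay}=\sum_j\mathbb P_n^{(3)}\left[\frac1{\hat q(U)}\int M_j(U,s)\hat D_j(s)\,ds\right].$$

Thus each observation above $\hat g$ is moved parallel to the pilot boundary onto the slice and lowered slightly. One frequency band of the derivative is then evaluated there.

Write $\hat\Psi[Y]=\hat\Psi_{\rm core}+\hat\Psi_{\rm int}+\hat\Psi_{\rm lay}$, which is linear in the outcome. Replacing the outcome by $T$ estimates $p_T(0)$, so our estimator is

$$\hat\theta_C=\hat\Psi[Y]\big/\hat\Psi[T].$$

### 4.2 Asymptotic Theory

**Theorem 2** (Upper bound). *Suppose that Assumptions 1–3 hold, $h\to0$ and $nh^3\to\infty$. There is $\kappa>0$ such that, uniformly over $\mathcal P$,*

$$\hat\theta_C-\theta_C=O_P\left(h^{\alpha-1}+\frac1{\sqrt{nh^3}}+n^{-\kappa}r_1+(\log n)^{\alpha+1}(r_2+r_3+r_4)\right).$$

*In particular, $h=n^{-1/(2\alpha+1)}$ gives the rate $r_1+(\log n)^{\alpha+1}(r_2+r_3+r_4)$.*

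The proof is in Appendix B, and the next three results are proved in Appendix C.

**Corollary 3** (Dimension threshold). *Let $\alpha=3$ and $\gamma=1$. The rate $n^{-2/7}$ is attainable uniformly over $\mathcal P$ if and only if $d\le11$. For $d\ge12$, the minimax exponent is $3(2d+3)/\{(d+1)(d+10)\}$.*

For comparison, the product of the optimal rates for the support and for $\partial_t\mu$ is $n^{-1/(d+1)-2/(d+7)}$. This is below $n^{-2/7}$ only for $d\le6$, so a product-rate condition on these two nuisance errors is not necessary.

**Proposition 4** (When support estimation is unnecessary). *In the submodel of $\mathcal P$ with a fixed known $g$, and in the submodel with $\mu(t,s)=\bar m(t)+\eta(s)$, the minimax rate is $r_1$ for every $d$.*

### 4.3 Statistical Inference on $\theta_C$

We can write $\hat\Psi_{\rm core}+\hat\Psi_{\rm int}=\mathbb P_n^{(2)}[\omega(U)Y]$, where the weight $\omega$ is computed from the first subsample. Put $\hat V=\mathbb P_n^{(2)}[\omega^2Y^2]/\hat\Psi[T]^2$.

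**Theorem 5** (Asymptotic normality). *Suppose that Assumptions 1–3 hold, $\mathrm{Var}(Y\mid U)$ is bounded away from zero, and $r_2+r_3+r_4=o(r_1)$. If $h=n^{-1/(2\alpha+1)}/\log n$, then $\hat V$ is of order $h^{-3}$ in probability and*

$$\sqrt{n/\hat V}\,\big(\hat\theta_C-\theta_C\big)\xrightarrow{d}\mathcal N(0,1).$$

The resulting Wald interval has length $O_P(r_1(\log n)^{3/2})$. If one of $r_2,r_3,r_4$ exceeds $r_1$, Theorem 1 rules out this accuracy uniformly over $\mathcal P$.

## 5 Discussion

Once effects are heterogeneous, set estimation is part of the statistical difficulty of derivative effects. It costs nothing at first order in low dimensions, and it enters the minimax exponent in high dimensions. Three questions remain open.

**1. Logarithms and adaptation:** Our bounds differ by a logarithmic factor unless $r_1$ strictly dominates. The estimator also uses the smoothness parameters, and we have not studied its computation.

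**2. Rough densities:** Theorem 1 persists when Assumption 3 is weakened, but further terms may then appear.

**3. Extrapolation at every dose:** Theorem 1 allows the restriction $\theta(t)=\theta_C(t)$ at the dose of interest. Imposing it at all doses gives a smaller model, whose rate we have not determined.

---

# Supplementary Materials

## A Proof of Theorem 1

The symbols $\ell,w,h,a,f$ are local to this appendix. Since each $r_k$ is a power of $n$, it suffices to prove the bound for the largest one. Throughout, $U$ is uniform on $\mathcal J$ and $Y\in\{-1,1\}$ has conditional mean $\mu$.

Let $g_0(t)=1/2+(\sin t)/8$ and $y=x-g_0(t)$. We write $g=g_0+G$ and $\mu(z,x)=f(z,y)$. This shear preserves volume, and

$$\theta_C=\frac{\mathrm{Num}}{\int g(0,v)\,dv},\qquad \mathrm{Num}=\int\!\!\int_{-1/2}^{G(0,v)}\Big(\partial_t-\frac18\partial_y\Big)f(0,v,y)\,dy\,dv.\tag{3}$$

We first fix a small amplitude $c\in(0,1/16]$, so that the rescaled bumps below satisfy Assumptions 1 and 2 with $|\mu|\le1/2$. We then choose a small scale factor $\tau\in(0,1)$. The constants in our divergence bounds do not depend on $\tau$.

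### A.1 The Term $r_1$

Fix $g$, say $g=g_0$. Compare $\mu=0$ with $\mu=ch^\alpha\varphi(t/h)$, where $h=n^{-1/(2\alpha+1)}$ and $\varphi$ is a smooth bump with $\varphi'(0)=1$. The targets differ by $cr_1$. The $\chi^2$ divergence of one observation is $O(c^2/n)$, so Le Cam's two-point bound applies.

### A.2 Block Priors

For the other terms we observe a marked Poisson process of intensity $N=4n$ on $\mathcal J$. Since $|\mathcal J|\ge1/2$, it contains at least $n$ points with probability tending to one uniformly. Given their number, the points are i.i.d. from the original law. A lower bound in this experiment therefore transfers to the original one.

We use two fuzzy hypotheses (Tsybakov, 2009). Suppose that two priors put $\theta_C$ on opposite sides of an interval of length $2r$, with probability tending to one. Suppose also that their mixtures $\mathrm P^\pm$ have total variation distance at most $1/4$. Then every estimator has worst-case probability at least $3/8-o(1)$ of erring by $r$ or more.

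Let $\ell=1/\lceil n^{1/(\gamma+d)}\rceil$ and $w=c\ell^\gamma$, so that $w\asymp w_n$ and $Nw\ell^d\asymp1$. Divide $[-\ell/2,\ell/2]\times\mathbb T^{d-1}$ into $\ell^{1-d}$ cubes, called blocks. Each has rescaled coordinates $\zeta=(t/\ell,\zeta')\in[-1/2,1/2]^d$. Fix two smooth functions with values in $[0,1]$:

- $\Phi(\zeta)$ is compactly supported inside the block and equals one on the *plateau* $[-1/4,1/4]^d$;
- $\psi(\zeta')\not\equiv0$ is supported in $(-1/4,1/4)^{d-1}$.

Outside the blocks, $G=f=0$. The blocks are independent, and each is *idle* or *active* with probability $1/2$. An idle block has $G=2w\Phi$ and $f=0$. An active block has a random state $(G,f)$ with $|G|\le2w\Phi$, whose law depends on the sign of the prior.

**Lemma A.1.** *For two independent active states of one block, put*

$$A=N\int\{2w\Phi-\max(G,G')\}\,dz,\qquad W=N\int_{y\le\min(G,G')}ff'\,dy\,dz .$$

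*Let $\mathcal D=(\mathbb E^{++}+\mathbb E^{--}-2\mathbb E^{+-})\,e^{A+W}$, where the superscripts are the signs of the two priors. Then $0\le A\lesssim1$ and*

$$1+\chi^2(\mathrm P^+,\mathrm P^-)\le\exp(\ell^{1-d}\mathcal D/2).$$

*If the priors differ only in the sign of $f$, then $\mathcal D=4\,\mathbb E^{++}[e^A\sinh W]$.*

*Proof.* The likelihood ratio of an active state to the idle state is

$$\mathcal R=e^{N\int(2w\Phi-G)}\prod_i\mathbf 1\{y_i\le G(z_i)\}\{1+Y_if(z_i,y_i)\}.$$

A Poisson process with intensity measure $\Lambda$ satisfies $\mathbb E\prod_i\phi(\text{point}_i)=\exp\int(\phi-1)\,d\Lambda$. Hence $\mathbb E_{\rm idle}[\mathcal R\mathcal R']=e^{A+W}$, and the prior averages $\bar{\mathcal R}^\pm$ satisfy $\mathbb E_{\rm idle}(\bar{\mathcal R}^+-\bar{\mathcal R}^-)^2=\mathcal D$.

The two block mixtures have densities $(1+\bar{\mathcal R}^\pm)/2\ge1/2$. Their $\chi^2$ divergence is therefore at most $\mathcal D/2$, and $1+\chi^2$ multiplies over blocks. Changing the sign of one $f$ changes $W$ to $-W$, which gives the last claim. ∎

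In each case it remains to separate the targets and to show that $\ell^{1-d}\mathcal D$ is bounded by a constant times a positive power of $\tau$.

### A.3 The Term $r_2$

If $d=1$, then $r_2=w_n\le n^{-1/2}\le r_1$. So let $d\ge2$, and put $h=\tau(w/n)^{1/(2\gamma+1)}$ and $a=ch^\gamma$. Since $h^{2\gamma+1}\asymp\ell^{2\gamma+d}$, we have $h/\ell\to0$.

Take a smooth compactly supported $\varphi_1$ with $|\varphi_1|\le1$, $\varphi_1(0)=1$ and $\int\varphi_1=0$. The active states are

$$G=w\xi\Phi\pm a\varphi_1(t/h)\psi(\zeta'),\qquad f=0,\qquad \xi\sim\mathrm{Uniform}[-1,1].$$

To every regression function we add $c\sin(t)\psi_0(x)$, where $\psi_0\ge0$ is a fixed smooth bump supported in $(0,1/4)$. This leaves all likelihood ratios unchanged and makes $\mathrm{Num}$ a positive constant.

**Separation.** The two prior means of the denominator in (3) differ by order $a$. Its variance is $O(w^2\ell^{d-1})$, which is $o(a^2)$ because $a^2\asymp w^2\ell^d/h$. The targets are therefore separated by order $a\asymp r_2$.

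**Divergence.** If $w|\xi-\xi'|>2a$, the same state lies on top throughout the block for every choice of signs. Since $\int\varphi_1=0$, the quantity $A$ then does not depend on the signs. The complementary event has probability $O(a/w)$, and on it the signs change $A$ by $O(nah\ell^{d-1})$. Thus

$$\ell^{1-d}\mathcal D\lesssim na^2h/w\lesssim\tau^{2\gamma+1}.$$

### A.4 The Term $r_3$

Assume $r_3\ge r_1$. Put $\delta=\tau(w/n^2)^{1/(2\alpha+2\gamma+d+2)}$ and $a=c\delta^\gamma$. Let $m=n^{-1/(2\alpha+2)}$, and note that $m^\alpha=o(r_1)$.

We have $\delta^{2\alpha+2\gamma+d+2}\asymp\ell^{2\gamma+d}m^{2\alpha+2}$, so $\delta$ is comparable to a weighted geometric mean of $\ell$ and $m$. The assumption gives $\delta^\alpha\gtrsim r_1$. Hence $\delta/m\to\infty$, and therefore $\delta/\ell\to0$. It also gives $w\gtrsim\delta^\gamma\gtrsim r_1\gg n^{-1/2}$, which forces $d\ge2$.

Place $J\asymp(\ell/\delta)^{d-1}$ disjoint cubes of side $\delta$, called cells, in the plateau and centered on $t=0$. Let $(\sigma,\upsilon)$ be rescaled coordinates in a cell, with $\sigma=t/\delta$. Take a smooth $\phi=\varphi_2(\sigma)\varphi_3(\upsilon)$ compactly supported inside the cell, with $|\phi|\le1$, $\varphi_2=1$ near zero, $\varphi_3\not\equiv0$ and $\int\varphi_3=0$. Let $\chi$ be a smooth bump equal to one on $[-1,1]$.

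Draw $\xi\sim\mathrm{Uniform}[-1,1]$ and independent uniform phases $\Theta_j\in[0,2\pi)$. Off the cells, put $G=w\xi\Phi$ and $f=0$. On cell $j$, put

$$G=w\xi+a\phi\cos(\sigma+\Theta_j),\qquad f=\pm c\delta^\alpha\phi\sin(\sigma+\Theta_j)\,\chi\Big(\frac{y-w\xi}{\delta}\Big).$$

**Separation.** Since $a\le\delta$, at $t=0$ the integral of the factor $\chi$ over $y\le G$ equals $\delta\int_{-\infty}^0\chi+a\varphi_3\cos\Theta_j$. Every term in (3) that is linear in $\varphi_3$ integrates to zero, including the term from $\partial_y$. Therefore

$$\mathrm{Num}=\pm\,ca\,\delta^{\alpha+d-2}\int\varphi_3^2\ \sum_{\text{active cells}}\cos^2\Theta_j .$$

By the law of large numbers over blocks, its magnitude is of order $\delta^{\alpha+\gamma-1}\asymp r_3$ with probability tending to one.

**Divergence.** Put $I=n\delta^{2\alpha+d+1}$. The definition of $\delta$ and the bound $n\delta^{2\gamma}\gtrsim nr_1^2\ge1$ give

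$$JI^2\lesssim\frac\delta\ell\cdot\frac{\delta^{2\alpha}}{n\delta^{2\gamma}}\to0.\tag{4}$$

Condition on $\xi,\xi'$. Write $W=\sum_{j=1}^JW_j$ by cells and $A=A_0+\sum_{j=1}^JA_j$, where $A_0\lesssim1$ does not depend on the phases and

$$A_j=-N\int_{\text{cell }j}\{\max(G,G')-w\max(\xi,\xi')\}\,dz .$$

The pairs $(A_j,W_j)$ are i.i.d., and $|W_j|\lesssim I$. The ripples integrate to zero, so $-Na\delta^d\le A_j\le0$.

At each point, the sine is conditionally symmetric given the cosine. Thus $\mathbb E[\mathbf 1\{y\le G\}f]=0$, and hence $\mathbb EW_j=0$. It follows that $m_\pm=\mathbb Ee^{A_j\pm W_j}\le1+O(I^2)$. By (4),

$$\big|\mathbb E[e^A\sinh W]\big|=\tfrac12e^{A_0}|m_+^J-m_-^J|\lesssim J\,\big|\mathbb E[e^{A_j}\sinh W_j]\big|.\tag{5}$$

If $w|\xi-\xi'|>2a$, then $A_j=0$. Adding $\pi$ to the phase of the upper state changes $W_j$ to $-W_j$, so (5) vanishes.

Otherwise, define $W_j^0$ as $W_j$ with upper limit $w\min(\xi,\xi')$ in place of $\min(G,G')$. Then $W_j^0$ is symmetric, $|W_j^0|\lesssim I$, and $|W_j-W_j^0|\lesssim na\delta^d$. The odd function $\sinh x-x$ has derivative $O(I^2)$ on the relevant range. Together with $\mathbb EW_j=0$, this gives

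$$\big|\mathbb E[e^{A_j}\sinh W_j]\big|\le\mathbb E|A_j\sinh W_j|+\big|\mathbb E(\sinh W_j-W_j)\big|\lesssim na\delta^dI .$$

This case has probability $O(a/w)$. Hence

$$\ell^{1-d}\mathcal D\lesssim\delta^{1-d}\,\frac aw\,na\delta^dI\lesssim\frac{n^2\delta^{2\alpha+2\gamma+d+2}}{w}=\tau^{2\alpha+2\gamma+d+2}.$$

### A.5 The Term $r_4$

Assume $r_4\ge r_1$, and put $h=\tau(w^{d+2}/n)^{1/(2\alpha+d+4)}$. This is $\tau$ times a weighted geometric mean of $w$ and $m$. As before, $h/m\to\infty$, so $\varrho=h/w\to0$ and $d\ge2$.

Identify $\xi\in\mathbb R^{d+1}$ with the affine function $\xi(\zeta)=\xi_0+\sum_{i=1}^d\xi_i\zeta_i$. Draw $\xi$ from a fixed smooth density supported in $\{\sum_{i=0}^d|\xi_i|\le1\}$. Choose a smooth $\chi$ compactly supported in $(-1,1)$, with $\chi(0)=1$, such that $\chi_-=\chi\mathbf 1_{(-\infty,0]}$ has vanishing moments of orders $0,\dots,d+1$. With $\varphi_2$ as above, the active states are

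$$G=w\,\xi(\zeta)\Phi(\zeta),\qquad f=\pm ch^\alpha\varphi_2(t/h)\,\psi(\zeta')\,\chi\Big(\frac{y-w\xi(\zeta)}{h}\Big).$$

The function $f$ is supported over the plateau. Its Hölder norm is $O(c)$, because $z\mapsto w\xi(\zeta)$ is affine with slope at most $w/\ell\le c$.

**Separation.** Each active block contributes $\mp ch^\alpha(1/8+w\xi_1/\ell)\,\ell^{d-1}\int\psi$ to $\mathrm{Num}$. The factor in parentheses is at least $1/16$. The targets are thus separated by order $h^\alpha\asymp r_4$ with probability tending to one.

**Divergence.** Let $\lambda=\xi-\xi'$ and $Q(r)=\int\chi_-(y)\chi_-(y+r)\,dy$. The function $Q$ is bounded, is supported in $[-1,1]$, and has vanishing moments of orders $0,\dots,d+1$. Direct substitution gives

$$W=W(\lambda)=W_0\int\varphi_2^2(\sigma)\psi^2(\zeta')\,Q\Big(\frac{\lambda(\sigma h/\ell,\zeta')}{\varrho}\Big)d\sigma\,d\zeta',\qquad W_0=Nc^2h^{2\alpha+2}\ell^{d-1}\lesssim\varrho .$$

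Put $\|\lambda\|_\Phi=\int\Phi(\zeta)|\lambda(\zeta)|\,d\zeta$. Using $\max(\xi,\xi')=\xi'+(\lambda+|\lambda|)/2$ pointwise in $\zeta$, and integrating out $\xi'$, we obtain

$$\mathcal D=4\int F(\lambda)\sinh W(\lambda)\,d\lambda,\qquad F(\lambda)=B(\lambda)\,e^{-Nw\ell^d\|\lambda\|_\Phi/2}.$$

Here $B$ is smooth and compactly supported, with bounds that are uniform in $n$.

The function $\|\cdot\|_\Phi$ is smooth away from the origin. Indeed, if $\lambda_i\ne0$ for some $i\ge1$, replacing the variable $\zeta_i$ by $\lambda(\zeta)$ moves the dependence on $\lambda$ into $\Phi$ and the Jacobian. Near a point where only $\lambda_0$ is nonzero, $\|\cdot\|_\Phi$ is linear. It is also homogeneous of degree one. Hence $F$ is Lipschitz, and its derivatives of order $i\ge1$ are $O(|\lambda|^{1-i})$.

Since $W_0\to0$, we have

$$\mathcal D\lesssim\underbrace{\Big|\int FW\,d\lambda\Big|}_{\textbf{Term I}}+\underbrace{\int_{\operatorname{supp}F}|W|^3\,d\lambda}_{\textbf{Term II}} .$$

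• **Term I:** Fix $\zeta$ and the slope $\tilde\lambda=(\lambda_1,\dots,\lambda_d)$. Then

$$\int F(\lambda)\,Q\big(\lambda(\zeta)/\varrho\big)\,d\lambda_0=\varrho\int F(\varrho r-\tilde\lambda\cdot\zeta,\ \tilde\lambda)\,Q(r)\,dr .$$

The Lipschitz property and $\int Q=0$ bound this by $O(\varrho^2)$. A Taylor expansion in $r$ through order $d+1$ bounds it by $O(\varrho^{d+3}|\tilde\lambda|^{-d-1})$. The smaller of the two bounds has integral $O(\varrho^{d+2})$ over $\tilde\lambda\in\mathbb R^d$. So Term I is $O(W_0\varrho^{d+2})$.

• **Term II:** Let $\lambda'=(\lambda_2,\dots,\lambda_d)$. Integrate over $\zeta'$ in the direction of $\lambda'$, and expand $\psi^2$ through order $d+1$. The moments of $Q$ give

$$|W|\lesssim W_0\min(1,\varrho/|\lambda'|)^{d+3}.$$

Since $|\lambda_1|\le2$ and $h/\ell\le\varrho$, we also have $W=0$ unless $|\lambda_0|\lesssim\varrho+|\lambda'|$. Integration shows that Term II is $O(W_0^3\varrho^d)=O(W_0\varrho^{d+2})$.

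Combining the two terms,

$$\ell^{1-d}\mathcal D\lesssim nh^{2\alpha+2}(h/w)^{d+2}=\tau^{2\alpha+d+4}.$$

### A.6 The Restriction $\theta(0)=\theta_C$

In all four constructions, $\|g-g_0\|_\infty\to0$ and the Hölder norm of $\mu$ is $O(c)$. The region $\{|t|\le0.1,\ 0.55\le x\le0.58\}$ lies outside $\mathcal J$ for large $n$. The marginal density of $X$ is nevertheless bounded below on $[0.55,0.58]$, because $g_0(1)>0.6$.

Add to $\mu$ a multiple of a fixed smooth product $\varphi(t)\psi_1(x)$ supported in this region, with $\varphi'(0)=1$, $\psi_1\ge0$ and $\psi_1\not\equiv0$. The observed law is unchanged, and a multiple of size $O(c)$ makes $\mathbb E[\partial_t\mu(0,S)]=\theta_C$. Generate $Y(t)\in\{-1,1\}$ with conditional mean $\mu(t,S)$ from a uniform variable independent of $U$. Then consistency and ignorability hold, and $\theta(0)=\theta_C$. ∎

## B Proof of Theorem 2

We return to the notation of Section 4.

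### B.1 Accuracy of the Pilot Estimators

The following is a Hölder version of a standard sampling inequality (cf. Narcowich et al., 2005).

**Lemma B.1.** *Let $\Omega$ satisfy a uniform interior cone condition, and let $F\in H^s(2L)$ with $s\ge1$. Suppose that every ball of radius $b$ in $\Omega$ contains a point where $|F|\lesssim b^s$. Then, for small $b$, we have $|\partial^iF|\lesssim b^{s-|i|}$ on $\Omega$ for all $|i|<s$.*

*Proof.* Fix $u\in\Omega$ and a large constant $\Lambda$. The set $\Omega$ contains a ball $B$ of radius $\Lambda b$ within distance $O(\Lambda b)$ of $u$. On $B$, the Taylor polynomial $P$ of $F$ at $u$ differs from $F$ by at most $C_\Lambda b^s$.

Each point of $B$ is within $2b$ of a point of $B$ where $|F|\lesssim b^s$. Also $|\nabla P|\le C\sup_B|P|/(\Lambda b)$ on $B$, with $C\ge1$ independent of $\Lambda$. Therefore

$$\sup_B|P|\le C'_\Lambda b^s+(2C/\Lambda)\sup_B|P|.$$

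Take $\Lambda=4C$. Rescaling and the equivalence of norms on polynomials of fixed degree give the bounds at $u$. ∎

Over each cube of the first partition, the part of $\mathcal J$ within vertical distance $C_1w$ of the graph has probability at least $C_1\log n/(Ln)$. For large $C_1$, a union bound shows that $g$ is an admissible choice of $\tilde g$ with probability $1-O(1/n)$.

On that event, each cube contains a point where $\tilde g-g\ge-C_1w$ and a point where $\tilde g-g\le C_1w$. By continuity it contains a point where $|\tilde g-g|\le C_1w$. Lemma B.1 then lets us choose $C_2$ and $c_3\le1$ so that $\Delta=g-\hat g$ satisfies, for $|t|\le1$,

$$0\le\Delta\lesssim w,\qquad |\partial^i\Delta|\lesssim w\ell^{-|i|}\quad(|i|<\gamma),\qquad c_3\operatorname{Lip}(\Delta)\le w/\ell.\tag{6}$$

When $\gamma=1$, the last bound holds because $w=\ell$.

Bernstein's inequality, applied to all cubes of the second grid, shows that $q$ is an admissible choice of $\hat q$ with probability $1-O(1/n)$. Each cube used in the definition of $\hat q$ then contains a point where $|\hat q-q|\le2C_1\ell_q^\nu$. Since $w\le\ell_q$, every ball in $\mathcal J$ whose radius is a large multiple of $\ell_q$ contains such a cube. Lemma B.1 gives

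$$|\hat q-q|+|\nabla(\hat q-q)|\lesssim\Upsilon:=\ell_q^{\nu-1}\quad\text{on }\mathcal J.\tag{7}$$

The condition on $\nu$ is equivalent to $(\nu-1)/(2\nu+d+1)>(\alpha-1)/(2\alpha+1)$. Hence $\Upsilon\lesssim n^{-\kappa}r_1$ for some $\kappa>0$. From now on, we condition on a first subsample for which (6) and (7) hold.

### B.2 Analysis of the Core and Interior Terms

Put $\mu^*(t,s)=\mu(t,s)\,\hat q(0,s)\,q(t,s)/\hat q(t,s)$ and $f=\rho\mu^*$. Both have bounded $H^\alpha$ norm, and $\mathbb E[Y^*\phi(U)]=\int_{\mathcal J}\phi\mu^*$ for bounded $\phi$. By (7),

$$\Psi=\int_{0\le x\le1/4}(1-\rho)\,\partial_t\mu^*\,ds+\int_{0\le x\le\hat g}\partial_tf\,ds+\int_{\hat g<x\le g}\partial_tf\,ds+O(\Upsilon),\tag{8}$$

where all functions are evaluated at $t=0$.

Let $\beta_h(s)=\int K_{2,h}(u-(0,s))\,\partial_tf(u)\,du$, so that $|\beta_h-\partial_tf(0,\cdot)|\lesssim h^{\alpha-1}$. If $x\le g(0,v)+h$, the support of this kernel lies below the graph of $g$, by the choice of $K_2$. Moreover, $f$ vanishes for $x\le1/8$. Integration by parts therefore gives

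$$\mathbb E\hat\beta_h(s)=\beta_h(s)\qquad\text{whenever }x\le g(0,v)+h.\tag{9}$$

The region $\{|t|\le1,\ 0\le x\le1/4\}$ lies in $\mathcal J$. Thus $\hat\Psi_{\rm core}+\hat\Psi_{\rm int}$ estimates the first two integrals in (8) with bias $O(h^{\alpha-1})$. Its weight satisfies

$$|\omega|\lesssim h^{-2}\mathbf 1\{|t|\le h\},\tag{10}$$

so its variance is $O(1/(nh^3))$.

### B.3 Bias of the Boundary-Layer Correction

In B.3 and B.4 we fix a level and write $h,a,b,M$ for $h_j,a_j,b_j,M_j$. Put $h_*=\varepsilon^{1/\alpha}$. Then $\varepsilon\le a\le w$ and $b\le\ell$. The identity $ah^{\alpha-1}=h_*^\alpha$ shows that $h_*$ lies between $a$ and $h$.

Let $D=\beta_{h_j}-\beta_{h_{j-1}}$, with $\beta_{h_{-1}}=0$. For $j\ge1$, the difference of the two kernels annihilates polynomials of degree at most $k$. Hence

$$|\partial_x^iD|\lesssim h^{\alpha-1-i},\qquad 0\le i\le k.$$

This also holds for $j=0$, where $h$ is a constant.

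Suppose that $u\in\mathcal J$ and $M(u,s)\ne0$. By (6),

$$R(0,s)\le\Delta(z)-a\le\Delta(0,v)+bw/\ell-a\le\Delta(0,v)+h,$$

because $bw/\ell\le\max(a,h_*)\le\max(a,h)$. So (9) gives $\mathbb E\hat D_j(s)=D(s)$ wherever $\hat D_j$ is used.

For fixed $v$, define

$$F_v(r)=\int_0^r\frac1a\int_a^{2a}D\big(v,\ \hat g(0,v)+y-e\big)\,de\,dy .$$

Then $|F_v^{(i)}|\lesssim h^{\alpha-i}$ for $1\le i\le k$. Replacing $q/\hat q$ by one, we find that the level has mean

$$\int\!\!\int K_3(\zeta)\,F_v\big(\Delta((0,v)+b\zeta)\big)\,d\zeta\,dv+O(\Upsilon wh^{\alpha-1}).$$

We claim that the inner integral equals $F_v(\Delta(0,v))+O(\varepsilon)$.

• **Case $h<h_*$:** Here $a>h_*$, so $bw/\ell\le a$. The Lipschitz bounds on $F_v$ and $\Delta$ give an error $O(h^{\alpha-1}a)=O(\varepsilon)$.

• **Case $h\ge h_*$:** Here $bw/\ell\le h_*$. Replace $\Delta$ by its Taylor polynomial $P$ of degree $\lceil\gamma\rceil-1$ at $(0,v)$. This costs $O(h^{\alpha-1}b^\gamma)=O(\varepsilon)$.

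Within distance $\ell$ of $(0,v)$, we have $|\partial^iP|\lesssim w\ell^{-|i|}$ for all $i$. By the chain rule, the derivatives of order $k$ of $F_v\circ P$ are $O(\ell^{-k}\sum_{i=1}^kh^{\alpha-i}w^i)$. The moments of $K_3$ therefore bound the remaining error by a constant times

$$h^{\alpha-1}w\Big(\frac b\ell\Big)^k+h^\alpha\Big(\frac{bw}{\ell h}\Big)^k\le h^{\alpha-1}b^\gamma+h^\alpha\Big(\frac{h_*}h\Big)^\alpha\le2\varepsilon .$$

This proves the claim. Finally, removing the shift $e$ changes $F_v$ by at most $4a\|D\|_\infty\lesssim\varepsilon$. The mean of the level is thus

$$\int_{\hat g<x\le g}D\,ds+O(\varepsilon+\Upsilon wh^{\alpha-1}).\tag{11}$$

### B.4 Variance of the Boundary-Layer Correction

The level is a two-sample U-statistic. Let $\Xi=\partial_t(K_{2,h_j}-K_{2,h_{j-1}})$, omitting the second kernel when $j=0$. Then $|\Xi|\lesssim h^{-d-2}$, and $\Xi$ is supported in a ball of radius $O(h)$. Apart from bounded factors and the outcome, the kernel of the U-statistic is

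$$H(u,u')=\int M(u,s)\,\Xi\big(u'-(0,s)\big)\,ds,$$

where $u$ comes from the third subsample and $u'$ from the second. It vanishes unless $u$ lies in a set of probability $O(bw)$, and $\int|M(u,s)|\,ds\lesssim1/b$. Hoeffding's decomposition bounds the variance by three terms.

• **Term I (projection on $u$):** The conditional mean is $O(h^{\alpha-1}/b)$. This term is $O(wh^{2\alpha-2}/(nb))$.

• **Term II (projection on $u'$ and its outcome):** The function $s\mapsto\int_{\mathcal J}|M(u,s)|\,du$ is bounded and supported in a set of volume $O(w)$. For each dose $t'$, the section of $\Xi$ has $L_1$ norm $O(h^{-2})$, and it vanishes unless $|t'|\lesssim h$. By Young's inequality, this term is $O(w/(nh^3))$.

• **Term III (degenerate part):** Put

$$\Gamma=b\,h^3\max(b,h)^{d-1}\max(a,h).$$

The integral of $|M(u,\cdot)|$ over a ball of radius $O(h)$ is at most a constant times $b^{-1}\min(1,h/b)^{d-1}\min(1,h/a)$. Hence $|H|\lesssim h/\Gamma$. Also $\int|H|\,du'\lesssim1/(bh)$, so $\int H^2\,du'\lesssim1/(b\Gamma)$. This term is $O(w/(n^2\Gamma))$.

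We now show that each term is $O(\varepsilon^2)$. Put $h_-=(\varepsilon/w)^{1/(\alpha-1)}$ and $\delta=\varepsilon^{1/(\alpha+\gamma-1)}$, so that $h\in[h_-,1]$. The four lower bounds defining $\varepsilon$ imply, in order,

$$\text{(a) }n\varepsilon^2h_-^3\ge w,\qquad\text{(b) }n\varepsilon^{2+1/\gamma}\ge w,\qquad\text{(c) }n^2\varepsilon^2\delta^{d+4}\ge w,\qquad\text{(d) }n\varepsilon^2h_*^{d+4}\ge w^{d+2}.$$

For (a), we used $\sqrt w\ge w^{(\alpha+2)/(2\alpha+1)}$. We also have $nw\ell^d\ge1$ and $w\le\ell$. Note that $b<a^{1/\gamma}$ is possible only if $h_*<w$.

Term II is $O(\varepsilon^2)$ by (a). For Term I we need $nba^2\ge w$. If $b=a^{1/\gamma}$, this follows from (b) and $a\ge\varepsilon$. Otherwise $b\ge h_*$ and $h_*<w$, so (d) gives $nba^2\ge nh_*\varepsilon^2\ge1$.

For Term III we need $\Gamma\ge\Gamma_0:=w/(n^2\varepsilon^2)$. Regard $h$ as a continuous variable in $[h_-,1]$, with $a=\varepsilon h^{1-\alpha}$.

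First take $b=a^{1/\gamma}$. Then $\Gamma$ is a continuous piecewise power of $h$, with possible breaks at $\delta$ and $h_*$. It suffices to check the endpoints and the breaks that lie in the interval.

- At $h=1$, we have $\Gamma=\varepsilon^{1/\gamma}\ge\Gamma_0$ by (b).
- At $h=\delta$, we have $b=\delta$, so $\Gamma\ge\delta^{d+4}\ge\Gamma_0$ by (c).
- At $h=h_-$, we have $a=w$ and $b=\ell$. So $\Gamma\ge\ell^dwh_-^3\ge h_-^3/n\ge\Gamma_0$ by (a).
- At $h=h_*$, we have $a=h_*\le w$ and $b=\ell(h_*/w)^{1/\gamma}\ge\ell h_*/w$. So $\Gamma\ge(\ell/w)^dh_*^{d+4}\ge h_*^{d+4}/(nw^{d+1})\ge\Gamma_0$ by (d).

Next take $b=(\ell/w)\max(a,h_*)$ with $h_*<w$. Then $\Gamma\ge b^dh^3\max(a,h)$. The right side is a power of $h$ on $[h_-,h_*]$ and is increasing afterwards. Its values at $h_-$ and $h_*$ are $\ell^dwh_-^3$ and $(\ell/w)^dh_*^{d+4}$, and both were just shown to be at least $\Gamma_0$.

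Each level therefore has variance $O(\varepsilon^2)$.

### B.5 Completion of the Proof

There are $O(\log n)$ levels. The functions $D$ telescope to $\beta_{h_J}$, where $J$ is the last level, and $wh_J^{\alpha-1}\lesssim\varepsilon$. By (11) and Minkowski's inequality, $\hat\Psi_{\rm lay}$ estimates the third integral in (8) with root mean squared error $O(\varepsilon\log n+\Upsilon)$. If there are no levels, then $w\lesssim\varepsilon$ and the same bound holds.

With $h$ again denoting the main bandwidth, we conclude that

$$\hat\Psi[Y]-\Psi=(\mathbb P_n^{(2)}-\mathrm P)(\omega Y)+O_P\big(h^{\alpha-1}+\varepsilon\log n+\Upsilon\big).\tag{12}$$

Since $w\le w_n\log n$, we may decrease $\kappa$ so that

$$\varepsilon\log n+\Upsilon\lesssim n^{-\kappa}r_1+(\log n)^{\alpha+1}(r_2+r_3+r_4).$$

The regression function of the outcome $T$ is $t$, which extends from $\mathcal J$ to a function with bounded $H^\alpha$ norm. So (12) also applies to $\hat\Psi[T]$, with target $p_T(0)\ge1/(4L)$. Taking the ratio proves the theorem. ∎

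## C Proofs of Corollary 3, Proposition 4, and Theorem 5

**Proof of Corollary 3.** For $\alpha=3$ and $\gamma=1$,

$$e_1=\frac27,\qquad e_2=\frac{d+2}{3(d+1)}>\frac27,\qquad e_3=e_4=\frac{3(2d+3)}{(d+1)(d+10)}.$$

The last expression decreases in $d$. It equals $75/252>2/7$ at $d=11$ and $81/286<2/7$ at $d=12$. Now apply Theorems 1 and 2. ∎

**Proof of Proposition 4.** The two hypotheses in A.1 are additive and share any prescribed $g$, which gives the lower bound. For the upper bound, take $h=n^{-1/(2\alpha+1)}$.

If $g$ is known, set $\hat g=g$ and omit the boundary-layer correction. Then B.2 gives the rate $r_1$. If $\mu$ is additive, then $\partial_t\mu(0,s)=\theta_C$ for all $s$. By B.2, the ratio $\hat\Psi_{\rm core}[Y]/\hat\Psi_{\rm core}[T]$ has error $O_P(r_1)$, since the target of its denominator is at least $1/(8L)$. ∎

**Proof of Theorem 5.** Put $Y^\circ=Y-\theta_CT$. By linearity, $\hat\theta_C-\theta_C=\hat\Psi[Y^\circ]/\hat\Psi[T]$, and the target of $\hat\Psi[Y^\circ]$ is zero. The $r_k$ are powers of $n$, so $r_2+r_3+r_4$ is polynomially smaller than $r_1$. By (12),

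$$\hat\Psi[Y^\circ]=(\mathbb P_n^{(2)}-\mathrm P)(\omega Y^\circ)+o_P\big((nh^3)^{-1/2}\big).$$

For $x\le1/8$, we have $|\omega|\asymp h^{-2}|K_1'(t/h)|$. Together with (10) and the lower bound on $\mathrm{Var}(Y\mid U)$, this gives $\mathrm{Var}(\omega Y^\circ)\asymp h^{-3}$ and $\mathbb E(\omega Y^\circ)^4\lesssim h^{-7}$. Lyapunov's ratio is $O(1/(nh))\to0$, so the central limit theorem applies conditionally on the first subsample.

By (10), $\mathbb E[\omega^2Y^2]=\mathrm{Var}(\omega Y^\circ)+O(h^{-2})$ and $\mathbb E(\omega Y)^4\lesssim h^{-7}$. Chebyshev's inequality then gives $\mathbb P_n^{(2)}[\omega^2Y^2]/\mathrm{Var}(\omega Y^\circ)\to1$ in probability. Slutsky's lemma completes the proof. ∎
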